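# A Sharp Finite-horizon Speed Limit for Consensus on Matrix-weighted Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral network of an undirected matrix-weighted time-varying network decides whether disagreement contracts over a time span of length $T$. We ask how strong the contraction can be when only the integral network is prescribed. If $\lambda$ is its spectral gap, the contraction factor is at least $(2-T\lambda)/(2+T\lambda)$. We show that this bound is sharp. Consider paths and cubic grids of side $n$ with identity average weights, and fix $T\lambda$ and the state dimension $d\ge2$. As $n\to\infty$, the best factor tends to the bound if $T\lambda\le2$, and it is $e^{-\Theta(n^2)}$ if $T\lambda>2$. On scalar paths, no switching improves on $e^{-T\lambda}$. For $d\ge2$ and any $n$-node integral network with a spanning tree of weights $\succeq wI$, we also determine the best factor up to $e^{O(dn^2)}$ once $T\ge Cdn^2/w$. The weights constructed are piecewise constant, positive semi-definite and independent of the initial state. Their dwell times and peak values may depend on $n$.

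## I. Introduction

On a fixed undirected network, the consensus protocol reduces disagreement by the factor $e^{-T\lambda}$ in time $T$, where $\lambda$ is the spectral gap of the Laplacian. This holds for scalar weights [1] and for the $d\times d$ matrix weights that couple vector-valued states [2].

For time-varying matrix weights, Pan, Shao, Mesbahi, Xi and Li [3] introduced the integral network, whose weights are the time averages of the actual ones. Their analysis rests on the eigenvalue $\mu_{d+1}(\Phi^\top\Phi)$, where $\Phi$ is the transition matrix over the span. They proved that $\mu_{d+1}<1$ exactly when the integral Laplacian vanishes only on consensus states, and that a positive spanning tree suffices for this. Related conditions are known for cluster consensus [4] and in discrete time [5]. These criteria leave open how small $\mu_{d+1}$ can be for a given integral network.

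The opposite extreme is studied in the theory of persistent excitation [6], where Chitour, Mason and Prandi [7] found the order of the slowest decay. For scalar networks, Masuda, Klemm and Eguíluz [8] report that activating edges one at a time slows diffusion relative to the aggregate network. Zhang and Strogatz [9] improve the synchronization of oscillators using commuting Laplacians, but in the present model commuting Laplacians give exactly $e^{-T\lambda}$. Faster decay can be obtained from skew-symmetric terms [10] or, in discrete time, from singular averaging steps [11]. Neither is available here. Products of positive definite matrices can produce rotations [12], [13], but those results impose neither a graph nor prescribed integrals.

In this paper we prove the lower bound $\sqrt{\mu_{d+1}}\ge(2-T\lambda)/(2+T\lambda)$ and construct networks showing that it cannot be improved. The main result, Theorem 12, concerns large paths and grids with identity average weights and $d\ge2$. There the bound is asymptotically attained for every $T\lambda\le2$, and the best factor is exponentially small in $n^2$ for every fixed $T\lambda>2$. One ingredient, Theorem 7, holds for $d\ge 2$ and every integral network with a positive spanning tree.

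Notation is collected in §II and the problem is stated in §III. General networks are treated in §IV, and paths and grids in §V. Examples and concluding remarks follow in §VI and §VII.

## II. Preliminaries

Write $\underline n=\{1,\dots,n\}$, and let $\boldsymbol e_1,\dots,\boldsymbol e_d$ be the standard basis of $\mathbb R^d$. Vector norms are Euclidean and matrix norms are spectral.

For $k\in\underline{n-1}$, define $f_k\in\mathbb R^n$, $g_k\in\mathbb R^{n-1}$ and $\sigma_k$ by

$$f_k(i)=\sqrt{\tfrac2n}\cos\tfrac{k\pi(i-1/2)}n,\qquad g_k(i)=\sqrt{\tfrac2n}\sin\tfrac{k\pi i}n,\qquad \sigma_k=2\sin\tfrac{k\pi}{2n}.$$

Both families are orthonormal. The $f_k$ are eigenvectors of the unit-weight path Laplacian with eigenvalues $\sigma_k^2$, and $2k/n\le\sigma_k\le k\sigma_1\le k\pi/n$. Moreover,

$$\begin{gathered}f_k(i)-f_k(i+1)=\sigma_kg_k(i),\qquad g_{n-k}(i)=(-1)^{i+1}g_k(i),\\ f_{n-k}(i)=(-1)^{i+1}\sqrt{\tfrac2n}\sin\tfrac{k\pi(i-1/2)}n.\end{gathered}\tag{1}$$

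**Lemma 1.** *Suppose that $X_1,\dots,X_l$ generate the Lie algebra of a compact connected matrix group. Then every element of the group is a product of a uniformly bounded number of factors $\exp(\theta X_j)$, $\theta\in\mathbb R$.*

The existence of such products is classical [14]. For the uniform bound, note that by Baire's theorem the products of some bounded length have nonempty interior. Finitely many translates of that interior cover the group.

## III. Problem Formulation

Consider $n\ge2$ agents with states $x_i\in\mathbb R^d$ and the protocol

$$\dot x_i=-\sum_{j\ne i}A_{ij}(t)(x_i-x_j),\qquad\text{that is,}\qquad \dot x=-L(t)x,\tag{2}$$

where $A_{ij}(t)=A_{ji}(t)\succeq0$ are symmetric. The transition matrix $\Phi$ over $[0,T)$ has norm at most one. It fixes the consensus subspace $\mathcal R=\operatorname{range}(\mathbf 1\otimes I_d)$ pointwise and preserves $\mathcal D=\mathcal R^\perp$, which has dimension $N=d(n-1)$. Its norm on $\mathcal D$ is the *contraction factor*

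$$\|\Phi\|_{\mathcal D}=\mu_{d+1}(\Phi^\top\Phi)^{1/2}.$$

Let $\widetilde{\mathcal G}$ be a fixed network with weights $\widetilde A_{ij}\succeq0$ and Laplacian $\widetilde L$. Denote the smallest and the mean eigenvalue of $\widetilde L$ on $\mathcal D$ by

$$\lambda=\lambda_{d+1}(\widetilde L),\qquad\bar\lambda=\operatorname{tr}\widetilde L/N.$$

**Definition 2.** A *realization* of $\widetilde{\mathcal G}$ on $[0,T)$ is a piecewise constant network with finitely many switches whose integral network is $\widetilde{\mathcal G}$, that is, $\frac1T\int_0^TA_{ij}\,dt=\widetilde A_{ij}$ for all $i,j$. We write $\rho^*(T)$ for the infimum of $\|\Phi\|_{\mathcal D}$ over all realizations.

A single realization must serve all initial states. Its periodic extension satisfies Assumptions 1 and 2 of [3]. The constant realization gives $\rho^*(T)\le e^{-T\lambda}$.

## IV. Contraction on General Matrix-weighted Networks

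We begin with the lower bound. Its proof uses a Cauchy–Schwarz estimate of the kind familiar from persistent excitation [6].

**Theorem 3.** *For every $\widetilde{\mathcal G}$, $d\ge1$ and $T>0$,*

$$\rho^*(T)\ge\max\Big\{\frac{2-T\lambda}{2+T\lambda},\ e^{-T\bar\lambda}\Big\}.$$

*Proof.* Start (2) at a unit eigenvector $f\in\mathcal D$ of $\widetilde L$ for $\lambda$, and put $\rho=\|\Phi f\|\le1$. Then

$$(1-\rho)^2\le\Big(\int_0^Tf^\top Lx\,dt\Big)^2\le\int_0^Tf^\top Lf\,dt\int_0^Tx^\top Lx\,dt=T\lambda\,\frac{1-\rho^2}2.$$

This gives the first bound. By Liouville's formula, the determinant of $\Phi$ on $\mathcal D$ is $e^{-NT\bar\lambda}$, which gives the second. ∎

For the constructions, a *word* is a finite sequence of constant networks, each run for a given time. We denote a word by its transition matrix $G$. If $W_{ij}$ is its integrated weight on the edge $(i,j)$, its *cost* on that edge is $2\operatorname{tr}W_{ij}$.

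A word on a single edge preserves $x_i+x_j$. The simplest one is a *pulse*, a single constant weight with $W_{ij}=\frac s2uu^\top$ and $\|u\|=1$. It has cost $s$ and multiplies the $u$-component of $x_i-x_j$ by $e^{-s}$.

**Lemma 4.** *Let $G$ be a word.*

*(i) If $W_{ij}\preceq T\widetilde A_{ij}$ for all $i,j$, then some realization on $[0,T)$ has $\|\Phi\|_{\mathcal D}\le\|G\|_{\mathcal D}$.*

*(ii) For every vector $f$, $\|Gf-f\|^2\le\frac12\int f^\top L(t)f\,dt$.*

*Proof.* (i) Append a network with integrated weights $T\widetilde A_{ij}-W_{ij}$. Then scale durations and weights inversely so that the total duration is $T$.

(ii) Along (2), $\frac d{dt}\|x-f\|^2=\frac12f^\top Lf-2(x-\frac f2)^\top L(x-\frac f2)$. ∎

The next lemma is where $d\ge2$ enters. It is a finite-cost form of the classical device of turning a vector by many nearby projections [15]. Throughout this section, implied constants are absolute.

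**Lemma 5.** *Let $d\ge2$, and let $y,y'\in\mathbb R^d$ satisfy $0<\|y'\|<\|y\|$. Let $\theta$ be their angle and $\alpha=\ln(\|y\|/\|y'\|)$. A word on one edge changes the difference across it from $y$ to $y'$ at cost $O(1+\alpha+\theta^2/\alpha)$. Moreover,*

$$\frac{\theta^2}\alpha\le2\pi^2\,\frac{\|y-y'\|^2}{\|y\|^2-\|y'\|^2}.\tag{3}$$

*Proof.* Put $l=\lceil\max\{7,3\theta^2/\alpha\}\rceil$ and $\phi=\theta/l<1/2$. Work in a plane containing $y$ and $y'$. In any orthonormal coordinates, the pulse along the second axis with $e^{-s}=(1-\tan^2\phi)/2\ge1/3$ acts by

$$(\cos2\phi,\sin2\phi)\mapsto\frac{\cos2\phi}{\cos\phi}(\cos\phi,\sin\phi).$$

So one pulse of cost at most $\ln3$ turns a given vector by $\phi$ in either sense. It retains at least the fraction $1-2\phi^2\ge e^{-3\phi^2}$ of the length. After $l$ such pulses the difference points along $y'$ and has length at least $e^{-\alpha}\|y\|$. A final pulse of cost at most $\alpha$ adjusts the length.

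Inequality (3) follows from $\theta\le\pi\|y-y'\|/\|y\|$ and $2\alpha\ge1-\|y'\|^2/\|y\|^2$. ∎

A *dipole* on an edge is a state that takes opposite values at its two ends and vanishes elsewhere.

**Lemma 6.** *Let $d\ge2$, let $\mathcal S$ be a tree on $k\ge2$ of the nodes, and suppose that $\sum_{i\in\mathcal S}x_i=0$. A word on the edges of $\mathcal S$, of cost $O(k^2)$ on each, turns the restriction of $x$ to $\mathcal S$ into a dipole on any prescribed edge of $\mathcal S$.*

*Proof.* If $k\ge3$, there is a leaf $l$ outside the prescribed edge. It suffices to make $x_l=0$ at cost $O(k)$ per edge, since we can then delete $l$ and repeat. Scale so that $\|x_l\|=1$. Let $p$ be the neighbor of $l$, and let $p'\ne l$ be another neighbor of $p$.

Put $a_i=x_l^\top x_i$ and $M=-\min_{i\in\mathcal S}a_i$. Since the $a_i$ sum to zero, $M\ge1/k$, and the positive $a_i$ sum to at most $kM$. Follow the path from a minimizing node to $p$. On each successive edge, multiply the difference by $-(1-2\varepsilon)$, where $\varepsilon=1/(4k)$. By Lemma 5 this costs $O(k)$. Each new node receives $1-\varepsilon$ times the carried value plus $\varepsilon$ times its own. At the end,

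$$x_l^\top x_p\le-(1-k\varepsilon)M+\varepsilon kM\le-\frac1{2k}.$$

Changing the difference $y=x_p-x_l$ to $y'=x_p+x_l$ now makes $x_l=0$. If $\|y'\|\ge1/40$, then $\alpha\le\ln81$ and the fraction on the right of (3) is at most $2k$. The cost is therefore $O(k)$.

Suppose instead that $\|y'\|<1/40$. If $\|x_{p'}-x_p\|<1/5$, first halve the difference on $(l,p)$. This preserves $y'$ and moves $x_p$ by more than $0.49$. In either case we now have $\|x_{p'}-x_p\|\ge1/5$, so a pulse of cost at most $\ln2$ moves $x_p$ by $1/20$ toward $x_{p'}$. For the new values, $1/40<\|y'\|<3/40$ and $0.9<\|y\|<2.1$. Changing $y$ to $y'$ then costs $O(1)$. ∎

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, and let $\widetilde{\mathcal G}$ have a spanning tree whose weights satisfy $\widetilde A_{ij}\succeq wI$, where $w>0$. For every $T\ge Cdn^2/w$, some realization has*

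$$\|\Phi\|_{\mathcal D}\le\exp(-T\bar\lambda+Cdn^2).$$

*Proof.* We contract the vectors of an orthonormal basis of $\mathcal D$ one after another. No word increases norms, so later stages cannot undo earlier ones.

*Dividing the weights.* Reserve the integrated weight $C_0dn^2I$ on each tree edge, with $C_0$ to be fixed below. Diagonalize what remains of each $T\widetilde A_{ij}$ into *pieces* $\frac s2uu^\top$. Their costs sum to $N\sigma$, where $\sigma=T\bar\lambda-2C_0dn^2$. After splitting at most $N-1$ times, the pieces form $N$ groups, each of total cost $\sigma$. There are at most $dn^2$ pieces in all.

*Spending a piece on a dipole.* By Lemma 6 with $k=3$, a dipole can be moved between any two tree edges at cost $O(1)$ per edge. By Lemma 5 it can be aligned with $u$ at cost $O(1)$. A piece on a tree edge can therefore reduce its norm by $e^{-s}$.

For a piece on a non-tree edge $(i,j)$, bring the dipole to a tree edge $(h,i)$ and align it with $u$. List $(x_h,x_i,x_j)$ as multiples of $u$, up to scale. The moves

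$$(4,-4,0)\to(4,-3,-1)\to(0,1,-1)$$

carry the dipole to $(i,j)$, and the moves

$$(0,20,-20)\to(18,2,-20)\to(18,-8,-10)\to(-5,15,-10)\to(-5,5,0)$$

carry it back. The moves on $(h,i)$ cost $O(1)$ by Lemma 5. Those on $(i,j)$ are pulses along $u$ of total cost $\ln110<5$. If $s>5$, insert a pulse of cost $s-5$ between the two sequences. Otherwise skip the piece. One group thus multiplies the norm of a dipole by at most $e^{-\sigma+5dn^2}$.

*Reaching a dipole.* Take a closed walk that traverses every tree edge twice. For $J\in\underline{n-1}$, cut it into $J$ segments of nearly equal length. Let $\mathcal V_j$ be the set of nodes first visited in segment $j$. Let $\mathcal S_j$ be the subtree formed by segment $j$ and, if $j>1$, the last edge of segment $j-1$. It has at most $5n/J$ nodes, and each edge lies in at most four such subtrees.

Suppose that $x$ sums to zero on every $\mathcal V_j$. Apply Lemma 6 to $\mathcal S_1,\dots,\mathcal S_J$ in order, prescribing each time the last edge of the segment. After step $j$, the state is a dipole on the visited nodes and is unchanged elsewhere. Hence it sums to zero on $\mathcal S_{j+1}$, as required. In this way $x$ becomes a dipole at cost $O(n^2/J^2)$ per edge.

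*Choosing the basis.* For $\nu=N,N-1,\dots,1$, put $J=\lceil\nu/d\rceil$, and let $G$ be the word built so far. The orthogonal complement in $\mathcal D$ of the vectors already chosen has dimension $\nu$. Requiring $Gv$ to sum to zero on every $\mathcal V_j$ imposes at most $d(J-1)<\nu$ linear conditions. Choose a unit vector $v_\nu$ in the complement that satisfies them. Turn $Gv_\nu$ into a dipole and spend the $\nu$-th group on it.

Apart from the pieces, the cost on each tree edge is

$$\sum_{\nu=1}^NO\big(n^2/\lceil\nu/d\rceil^2\big)+O(dn^2)=O(dn^2).$$

The implied constant does not depend on $C_0$, so an absolute $C_0$ covers this cost. The final word satisfies $\|Gv_\nu\|\le e^{-\sigma+5dn^2}$ for all $\nu$. Hence $\|G\|_{\mathcal D}\le\sqrt N\,e^{-\sigma+5dn^2}$, and Lemma 4(i) gives the claim with $C=2C_0+6$. ∎

## V. The Sharp Threshold on Paths and Grids

Let $\widetilde{\mathcal G}$ now be the path on $\underline n$ with all weights $I_d$. Then $\lambda=\sigma_1^2\sim\pi^2/n^2$ and $\bar\lambda=2$. We first record that switching is useless when $d=1$. The proof adapts an averaging argument for principal eigenvalues [16].

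**Lemma 8.** *For the path with $d=1$, $\rho^*(T)=e^{-T\lambda}$ for all $T>0$.*

*Proof.* Let $a_i(t)$ be the weight of $(i,i+1)$, with $a_0=a_n=0$. Start from $x(0)=f_1$, and put $\psi_{ij}=(x_i-x_j)/\sqrt n$ for $i<j$. Then $\|\psi\|=\|x\|$ and, with $\psi_{ii}=0$,

$$\dot\psi_{ij}=a_{i-1}(\psi_{i-1,j}-\psi_{ij})+a_i(\psi_{i+1,j}-\psi_{ij})+a_{j-1}(\psi_{i,j-1}-\psi_{ij})+a_j(\psi_{i,j+1}-\psi_{ij}).$$

Thus $\dot\psi=\Lambda(t)\psi$, where $\Lambda$ is symmetric with nonnegative off-diagonal entries. The vector $\varphi=\psi(0)$ is positive, so $\psi$ stays positive. The AM–GM inequality gives $\frac d{dt}\sum\varphi_{ij}^2\ln\psi_{ij}\ge\varphi^\top\Lambda\varphi$. The right side is linear in the weights, so its integral is $-T\lambda$. By Jensen's inequality,

$$\ln\|\psi(T)\|\ge\sum\varphi_{ij}^2\ln\big(\psi_{ij}(T)/\varphi_{ij}\big)\ge-T\lambda.\qquad∎$$

Equality in the Cauchy–Schwarz step of Theorem 3 suggests keeping the flow through each edge constant. Early on, the state is steeper than this flow requires, and later it is too flat. For $d\ge2$ we store the early surplus in a rapidly alternating pattern in another coordinate, and release it later. Doing so for many modes at once requires moving stored patterns almost without loss.

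Fix a unit vector $q\in\mathbb R^d$. The *alternating vector* of an interval of $2\ell$ nodes has the values $(q,-q,\dots,q,-q)/\sqrt{2\ell}$ there and vanishes elsewhere.

Let $Y,Y'$ be matrices with $dn$ rows and a fixed number of columns, given for all large $n$. Write $Y\rightsquigarrow Y'$ if, for every $\delta>0$, there are words $G$ on the path, of cost $O(n^{3/2})$ per edge, with $\limsup_n\|GY-Y'\|\le\delta$. From now on, implied constants may depend on everything except $n$. The relation $\rightsquigarrow$ is transitive and is preserved under right multiplication by a fixed matrix.

**Lemma 9.** *Let $d\ge2$, and fix $m$ and an orthogonal $m\times m$ matrix $Q$. If the columns of $Y$ are the alternating vectors of $m$ disjoint intervals, then $Y\rightsquigarrow YQ$.*

*Proof.* Identify a plane containing $q$ with $\mathbb C$. A *turn* is the ideal operation that multiplies the difference across one edge by a complex number of modulus one and preserves the sum.

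*Step 1: turns on $k$ consecutive nodes.* On the zero-sum subspace of $\mathbb C^k$, the turns are the maps $\exp(\mathrm i\theta v_jv_j^*)$, where $v_j$ is the unit dipole on $(j,j+1)$. We claim that the $v_jv_j^*$ generate the full complex Lie algebra of operators on this subspace.

Suppose that we have all operators on $\operatorname{span}(v_1,\dots,v_{j-1})$, and let $\Pi$ be the projection onto this span. Write $v_j=a+b$ with $a=\Pi v_j$. Both parts are nonzero, and

$$[\Pi,v_jv_j^*]=ab^*-ba^*,\qquad[\Pi,[\Pi,v_jv_j^*]]=ab^*+ba^*.$$

We obtain $ab^*$, $ba^*$ and then $bb^*$. Brackets with the earlier operators give all operators on the enlarged span, which proves the claim.

Lemma 1 therefore applies to the unitary group. Any two zero-sum configurations of equal norm on $k$ consecutive nodes are joined by at most $C_k$ turns.

*Step 2: imitating turns.* Suppose that a given unit vector undergoes $O(n)$ turns, with $O(1)$ on each edge. Replace each turn by the word of Lemma 5 that has the same effect on the ideal difference, except for a factor $e^{-\alpha}$ with $\alpha=n^{-3/2}$. Since words do not increase norms, the errors add up to $O(n^{-1/2})$. The cost is $O(n^{3/2})$ per edge.

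The word that changes the difference $q$ to $-e^{-\alpha}q$ imitates the exchange of two neighbors on all of $\mathbb R^n\otimes q$ at once. Any transposition of nodes is a product of such exchanges that uses each edge at most twice.

*Step 3: separated families.* Call a family *separated* if it consists of $m$ unit zero-sum vectors in $\mathbb R^n\otimes q$ with disjoint supports of bounded size. Any two separated families are related by $\rightsquigarrow$. Indeed, boundedly many transpositions gather the supports into disjoint intervals of bounded length. Step 1 then reshapes each vector inside its own interval, without affecting the others. Further transpositions put the results in place.

An alternating vector is a sum of consecutive dipoles. By Step 1 with $k=4$, we can merge the first dipole into the second, the result into the third, and so on. This takes $O(1)$ turns per edge, stays inside the interval, and can be reversed. It therefore suffices to prove the lemma for a separated family.

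*Step 4: rotating two columns.* Fix integers $n_1,n_2\ge2$. Take disjoint intervals $I^+,I^-$ of length $n_1+n_2$, each split into parts $I_1^\pm,I_2^\pm$ of sizes $n_1,n_2$. Use a separated family whose first two columns are

$$y_j=(\mathbf 1_{I_j^+}-\mathbf 1_{I_j^-})\otimes q/\sqrt{2n_j},\qquad j=1,2.$$

With $\tan\theta=\sqrt{n_2/n_1}$, put $y_1'=\cos\theta\,y_1+\sin\theta\,y_2$ and $y_2'=-\sin\theta\,y_1+\cos\theta\,y_2$. On each of $I^\pm$, the vector $y_1'$ is constant and $y_2'$ sums to zero.

By Steps 1 and 2, words inside $I^+$ and $I^-$ concentrate $y_2'$ into one dipole in each interval. These words fix $y_1'$ and all other columns. Deleting the four entries of $y_1'$ on the two dipoles and renormalizing changes it by at most $2\sqrt{2/(n_1+n_2)}$. The family is then separated, so Step 3 carries it to the original one.

We have thus mapped $(y_1',y_2')$ to $(y_1,y_2)$, up to that error, while keeping the other columns. By Step 3 the same rotation can be performed on any separated family. Letting $n_1,n_2$ grow gives the rotation by $-\theta$ for every $\theta\in[0,\pi/2]$, in any pair of columns. Sign changes are covered by Step 3. Every orthogonal matrix is a product of these. ∎

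Lemma 9 lets the path imitate the following *reduced system*. Fix $K$ and $m\ge K$. The state consists of *slow variables* $\xi=(\xi_{ak})\in\mathbb R^{dK}$ and *registers* $\zeta\in\mathbb R^m$. There are three operations, none of which increases the norm.

1. Apply an orthogonal matrix to $\zeta$.
2. *Attenuate* one register, multiplying it by a factor in $[1/4,1]$.
3. *Couple* in direction $a\in\underline d$ with duration $h>0$ and gain $b>0$. For all $k\in\underline K$ simultaneously, this applies $\exp(-h(k,-b)^\top(k,-b))$ to the pair $(\xi_{ak},\zeta_k)$.

By permuting registers, we may couple to any $K$ of them. Explicitly, a coupling acts by

$$\begin{gathered}\xi_{ak}\mapsto\xi_{ak}-\kappa k\omega,\qquad\zeta_k\mapsto\zeta_k+\kappa b\omega,\\ \omega=k\xi_{ak}-b\zeta_k,\qquad\kappa=\kappa_k(h,b)=\frac{1-e^{-h(k^2+b^2)}}{k^2+b^2}.\end{gathered}\tag{4}$$

It lowers $\xi_{ak}^2+\zeta_k^2$ by at most $2\kappa\omega^2$.

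Let $z_j\in\mathbb R^n$ have the entries $1/\sqrt2$ and $-1/\sqrt2$ at the nodes $2j-1$ and $2j$, and zeros elsewhere. Embed the reduced system in $\mathcal D$ by

$$U\xi=\sum_{a,k}\xi_{ak}\,f_k\otimes\boldsymbol e_a,\qquad V(\xi,\zeta)=U\xi+\sum_j\zeta_j\,z_j\otimes\boldsymbol e_1.$$

Then $U$ is an isometry and $V^\top V\to I$ as $n\to\infty$.

**Lemma 10.** *Let $d\ge2$. Fix a finite sequence of operations with product $\Xi$, whose couplings in each direction have total duration at most $\tau_1$. For every $\delta>0$ and all large $n$, there is a word $G$ on the path with*

$$\|GV-V\Xi\|\le\delta,\qquad W_{i,i+1}\preceq\lambda^{-1}(\tau_1+\delta)I\quad\text{for all }i.$$

*If only the attenuation factors vary, the threshold on $n$ is uniform and $G$ depends continuously on them.*

*Proof.* Errors and integrated weights add under concatenation, so we treat one operation at a time. A word of cost $O(n^{3/2})$ per edge uses weight $o(1/\lambda)$. By Lemma 4(ii), it also moves each $f_k\otimes\boldsymbol e_a$ with $k\le K$ by $o(1)$.

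The first operation is therefore supplied by Lemma 9. The second is a single pulse of cost at most $\ln4$ on $(2j-1,2j)$. This also gives the last assertion of the lemma.

For a coupling, put $p=\boldsymbol e_a$ and let $q$ be another standard basis vector. Use Lemma 5 with $\alpha=n^{-3/2}$ to turn all register dipoles to the direction $q$. Next, carry $z_k\otimes q$ to $f_{n-k}\otimes q$ for $k\le K$, keeping the other registers in place.

To see that this is possible, approximate the functions $\sqrt2\sin k\pi s$, $k\le K$, in $L^2[0,1]$ by orthonormal step functions on a fixed uniform partition. By (1), the $f_{n-k}\otimes q$ are then approximated by fixed orthonormal combinations of alternating vectors. The intervals of these vectors can be chosen disjoint from each other and from the first $2m$ nodes. Lemma 9, applied to these alternating vectors together with the register dipoles, performs the transfer to any prescribed accuracy.

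Now run, for time $h/\lambda$, the network with weights

$$A_{i,i+1}=u_iu_i^\top,\qquad u_i=p+(-1)^i\beta q,\qquad\beta=b\sigma_1/2.$$

Its integrated weights are $(h/\lambda)pp^\top+O(n)$. By (1), its Laplacian is

$$L=\sum_{k=1}^{n-1}\ell_k\ell_k^\top,\qquad\ell_k=\sigma_k\,f_k\otimes p-\beta\sigma_{n-k}\,f_{n-k}\otimes q.$$

The planes spanned by $f_k\otimes p$ and $f_{n-k}\otimes q$ are mutually orthogonal. For fixed $k$, the coordinates of $\ell_k/\sqrt\lambda$ in its plane tend to $(k,-b)$. So the transition matrix on that plane tends to (4).

The remaining variables move by $o(1)$. For slow modes in directions other than $p$, this follows from Lemma 4(ii). For a register $z_j\otimes q$, we have $(z_j^\top f_{n-k})^2\le4/n$. Its projection onto the range of $L$ thus has squared norm at most

$$\frac4n\sum_k\frac{4\beta^2}{\sigma_k^2}=O(1/n).$$

Finally, undo the transfer and the change of direction in the same way as they were made. ∎

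**Lemma 11.** *Let $\eta>0$, $0\le r<1$ and $\tau_0>2(1-r)/(1+r)$. There is $c_2=c_2(\eta,d)>0$ such that the following holds for every $K$ and every $dK\times dK$ matrix $\Psi$ with $\|\Psi\|\le c_2K^{-3}$. With sufficiently many registers, initially zero, some sequence of operations changes the slow variables from $\xi$ to*

$$(rD+\Psi)\xi,$$

*where $D$ is diagonal and $\|D\|\le1$. The couplings in each direction have total duration $\tau_0+2\eta$. Only the attenuation factors depend on $\Psi$, and they do so continuously.*

*Proof.* Throughout, $\xi_{ak}$ denotes the initial value.

*Reading.* Couple in each direction to fresh registers, with $h=\eta$ and $b=1$. By (4), each slow variable becomes $\alpha_k\xi_{ak}$ and its register becomes $\gamma_k\xi_{ak}$, where

$$\alpha_k=1-k^2\kappa_k(\eta,1)\in(0,1),\qquad\gamma_k=k\kappa_k(\eta,1)\ge\frac{1-e^{-\eta}}{2K}.$$

Split each such register orthogonally into a *store* and a *copy*, both equal to $\gamma_k\xi_{ak}/\sqrt2$.

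*Driving.* Put $b=\sqrt2K/\min_k\gamma_k$. As $M\to\infty$, we have $M\kappa_k(\tau_0/M,b)\to\tau_0$. Fix $M$ such that $\kappa=\kappa_k(\tau_0/M,b)$ satisfies

$$M\kappa\ge\frac{2(1-r)}{1+r}\qquad\text{for all }k\le K.$$

In each direction $a$ we make $M$ couplings of duration $\tau_0/M$ and gain $b$. We maintain the following after $s$ of them, for every $k$. The slow variable is $X_s\xi_{ak}$ and its store is $Z_s\xi_{ak}$, where

$$X_s=\alpha_k\Big(1-(1-r)\frac sM\Big),\qquad Z_s\ge Z_0=\gamma_k/\sqrt2.$$

Let $\omega_k=\alpha_k(1-r)/(M\kappa k)$, which lies in $(0,1]$. Then $|kX_s-\omega_k|/b\le K/b\le Z_s$. Hence a rotation of the store with an empty register can put $(kX_s-\omega_k)\xi_{ak}/b$ into that register. Do this for all $k$ and couple to these $K$ registers. Then rotate each one back into its store, so that it is empty again and $Z_{s+1}\ge0$. None of these rotations depends on $\xi$.

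By (4), the slow coefficient becomes $X_{s+1}$. The sum $X^2+Z^2$ drops by at most $2\kappa\omega_k^2\le\alpha_k^2(1-r^2)/M$ at each coupling. Therefore

$$Z_{s+1}^2\ge Z_0^2+\alpha_k^2\Big(1-(1-r^2)\frac{s+1}M\Big)-X_{s+1}^2\ge Z_0^2,$$

where the last step is the convexity of the square. This completes the induction. The slow variables end at $r\alpha_k\xi_{ak}$.

*Writing.* Index the pairs $(a,k)$ by $l\in\underline{dK}$, and let $\Gamma$ be the diagonal matrix of the corresponding $\gamma_k$. Put $E=2\sqrt2\,dK\,\Gamma^{-1}\Psi\Gamma^{-1}$. For a suitable $c_2$, all entries of $E$ lie in $[-\frac12,\frac12]$.

Spread copy $l$ equally over $2dK$ registers labeled $(l',l,\pm)$, and attenuate these by $(1\pm E_{l'l})/2$. For each $l'$, apply to the registers $(l',\cdot,\pm)$ an orthogonal matrix whose first row has the entries $\pm1/\sqrt{2dK}$, with signs matching the labels. The first outputs form the vector

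$$\frac{E\Gamma\xi}{2\sqrt2\,dK}=\Gamma^{-1}\Psi\xi.$$

Couple to these registers in each direction, with $h=\eta$ and $b=1$. By (4), the slow variables become $(rD+\Psi)\xi$, where $D$ has the entries $\alpha_k^2$. ∎

We can now prove the main result.

**Theorem 12.** *Fix $d\ge2$, $g\ge1$ and $\tau>0$. Let $\widetilde{\mathcal G}$ be the grid on $\underline n^{\,g}$ with all weights $I_d$, which is the path if $g=1$. Let $T=\tau/\lambda$.*

*(i) If $\tau\le2$, then $\displaystyle\lim_{n\to\infty}\rho^*(T)=\frac{2-\tau}{2+\tau}$.*

*(ii) If $\tau>2$, there is $c>0$ such that $e^{-g\tau n^2}\le\rho^*(T)\le e^{-cn^2}$ for all large $n$.*

*Proof.* For every $g$ we have $\lambda=\sigma_1^2\ge4/n^2$ and $\bar\lambda\le4g$. The lower bounds thus follow from Theorem 3.

For the upper bounds it suffices to treat the path. Given a realization of the path, run it on all lines parallel to the first axis, then on all lines parallel to the second, and so on. Split each factor $\mathbb R^n$ of $(\mathbb R^n)^{\otimes g}\otimes\mathbb R^d$ into $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$. Each of the $g$ words preserves every resulting summand. On each summand other than $\mathcal R$, at least one word contracts by the factor of the path.

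So let $g=1$, and regard all operators as acting on $\mathcal D$. In case (i), take any $r$ with $\frac{2-\tau}{2+\tau}<r<1$. In case (ii), take $r=0$. Choose $\eta>0$ so small that $\tau_0=\tau-7\eta>2(1-r)/(1+r)$.

Let $H=\exp(-\eta\widetilde L/\lambda)$, which is a word with integrated weights $(\eta/\lambda)I$. For a given $K$, put $\delta=e^{-\eta K^2/3}$. Since $\sigma_k^2/\lambda\ge k^2/3$, we have $\|H-UU^\top H\|\le\delta$.

For large $n$, Lemmas 10 and 11 give words $G(\Psi)$, continuous on the ball $\|\Psi\|\le c_2K^{-3}$, with

$$\|U^\top G(\Psi)U-rD-\Psi\|\le\delta,\qquad W_{i,i+1}\preceq\lambda^{-1}(\tau_0+3\eta)I.$$

Consequently,

$$\big\|HG(\Psi)H-HU(rD+\Psi)U^\top H\big\|\le3\delta.\tag{5}$$

(i) Take $\Psi=0$. Lemma 4(i) gives $\limsup_n\rho^*(T)\le r+3\delta$. Let $K\to\infty$, and then let $r$ decrease to $\frac{2-\tau}{2+\tau}$.

(ii) We use $\Psi$ to cancel the error in (5) exactly on a subspace of fixed dimension. Fix $J\ge2$ with $4Cd/J^2\le\eta/\pi^2$, where $C$ is the constant of Theorem 7. Cut the path into $J$ intervals whose lengths differ by at most one. Let $\mathcal B\subset\mathcal D$ consist of the states that are constant on each interval, and let $P$ be the orthogonal projection onto $\mathcal B$.

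Apply Theorem 7 to each interval, with horizon $\eta/\lambda\ge\eta n^2/\pi^2$. This gives a word $\widehat P$, with integrated weights at most $(\eta/\lambda)I$, such that

$$\|\widehat P-P\|\le e^{-\eta n^2/\pi^2}.\tag{6}$$

Put $Y=U^\top H|_{\mathcal B}$. We claim that there are $K_0$ and $c_1>0$ such that $\|Yx\|\ge c_1\|x\|$ for all $K\ge K_0$ and all large $n$. To see this, associate with $x\in\mathcal B$ the step function on $J$ equal parts of $[0,1]$ that has the values of $\sqrt n\,x$. As $n\to\infty$, its $L^2$ norm approaches $\|x\|$ and its mean approaches zero. Each fixed cosine coefficient approaches the corresponding $(f_k\otimes\boldsymbol e_a)^\top x$. These limits are uniform over unit vectors $x$.

The step functions form a finite-dimensional space. They are therefore determined by their mean and their first $K_0$ cosine coefficients, for some $K_0$. Since $H$ multiplies these coefficients by at least $e^{-\eta K_0^2}$, the claim follows.

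Let $Y^+$ be a left inverse of $Y$ with norm at most $1/c_1$. Fix $K\ge K_0$ so large that $3\delta/c_1^2\le c_2K^{-3}$. For an operator $F$ on $\mathcal B$ with $\|F\|\le3\delta$, define

$$\Psi(F)=(Y^+)^\top FY^+,\qquad\Theta(F)=PHG(\Psi(F))H|_{\mathcal B}.$$

Since $Y^\top\Psi(F)Y=F$ and $r=0$, inequality (5) gives $\|F-\Theta(F)\|\le3\delta$. Thus $F\mapsto F-\Theta(F)$ maps a closed ball continuously into itself. By Brouwer's theorem it has a fixed point, and there $\Theta(F)=0$.

For this $F$ we have $PHG(\Psi(F))HP=0$. By (6),

$$\big\|\widehat PHG(\Psi(F))H\widehat P\big\|_{\mathcal D}\le2e^{-\eta n^2/\pi^2}.$$

This word has integrated weights at most $\lambda^{-1}(\tau_0+7\eta)I=TI$. Lemma 4(i) completes the proof. ∎

## VI. Illustrative Examples

The table evaluates Lemma 8 and Theorem 12 for the path with identity average weights. The entries come from the formulas, not from simulation.

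| $T\lambda$ | Constant weights, or best schedule with $d=1$ | Best schedule with fixed $d\ge2$, as $n\to\infty$ |
|---|---|---|
| 1 | 0.368 | $1/3$ |
| 1.5 | 0.223 | $1/7$ |
| 2 | 0.135 | $0$ |
| 2.1 | 0.122 | $e^{-\Theta(n^2)}$ |

Suppose that $\epsilon\to0$ with $\ln(1/\epsilon)=o(n^2)$. For fixed $d\ge2$, the shortest horizon on which the path can contract by $\epsilon$ is then $(2+o(1))n^2/\pi^2$. For $d=1$ it is $(1+o(1))\,n^2\ln(1/\epsilon)/\pi^2$. The first row of the table also shows that, for fixed $d$, the quantity $Cdn^2$ in Theorem 7 cannot be replaced throughout by $o(n^2)$.

The second example separates the two conditions in [3]. Let $d=2$ and $n\ge4$, and take two edge-disjoint Hamiltonian paths on $\underline n$. Give the edges of one the weight $\boldsymbol e_1\boldsymbol e_1^\top$, and those of the other the weight $\boldsymbol e_2\boldsymbol e_2^\top$. Then $\operatorname{null}(\widetilde L)=\mathcal R$, so every periodic realization reaches consensus by [3].

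By positive semi-definiteness, each $A_{ij}(t)$ in a realization is a multiple of $\widetilde A_{ij}$. The system splits into two scalar paths, and Lemma 8 gives $\rho^*(T)=e^{-T\lambda}$ for all $T$. Since $\lambda<\bar\lambda=2$, the positive spanning tree in Theorem 7 cannot be replaced by the null space condition.

## VII. Conclusion

No realization of an integral network contracts disagreement by a factor smaller than $(2-T\lambda)/(2+T\lambda)$. For $d\ge2$, large paths and grids with identity average weights approach this limit when $T\lambda\le2$. For fixed $T\lambda>2$, they admit a factor that is exponentially small in $n^2$. Hence no better lower bound can be stated in terms of $T\lambda$ alone.

We have not determined the exact exponent above the threshold, or which other graphs share the threshold. The optimum under dwell times and peak weights bounded uniformly in $n$ also remains open.
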